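# Nonparametric Discrete Choice with Unrestricted Heterogeneity and Independent Errors: Identification and Minimax Rates without Special Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a choice model in which each consumer has her own continuous utility function over attributes, and the population distribution of these functions is unrestricted. Additive errors are independent across alternatives, with unknown distributions that have full support and may depend on attributes. Menus are exogenous, attributes are bounded, there is no special regressor, and each consumer chooses once. If menus of all sizes occur, the taste and error distributions are identified up to a common scale exactly when tastes are heterogeneous. With logit or probit errors and Baire-generic smooth utilities indexed by a finite-dimensional type, menus of two to five alternatives suffice.

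We then obtain sharp rates for Lipschitz utilities of $K\ge2$ attributes and i.i.d. errors with a smooth unknown density. Menus of at most $J$ alternatives determine the taste distribution within a Wasserstein distance of order $J^{-1/K}$, and in the worst case no better. With $N$ consumers and a design that covers all such menus, the minimax rate is $\min\{J,\log N/\log\log N\}^{-1/K}$, and nonparametric maximum likelihood attains it. The rate would not improve if the errors were known to be logit and special regressors were available.

JEL Classification Code: C14; C25; C35.

Keywords: Heterogeneity; Discrete Choice; Nonparametric Identification; Minimax Rate

## 1. INTRODUCTION

The conditional logit model of McFadden (1974) specifies the form of the utility function, specifies the error distribution, and gives all consumers the same tastes. Matzkin (1992, 1993) removed the first two restrictions. Briesch, Chintagunta and Matzkin (2010), henceforth BCM, removed all three, and proved identification and the consistency of a likelihood estimator. In their theorem, heterogeneity is a scalar that enters utility monotonically, and it vanishes at a known attribute value. Each alternative also has a special regressor in the sense of Lewbel (2000): a variable with large support and a known coefficient that is common to all consumers. BCM leave multidimensional heterogeneity, and dependence between unobservables and attributes, as open problems. They give no rate of convergence.

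One line of later work allows richer heterogeneity but keeps a large-support regressor (Berry and Haile 2009; Fox and Gandhi 2016; see also Ichimura and Thompson 1998 and Gautier and Kitamura 2013). A second line drops large support and restricts utility instead. Fox, Kim, Ryan and Bajari (2012) identify linear random coefficients when the errors are logit. Allen and Rehbeck (2020) allow an unknown error distribution and recover moments of linear random coefficients, each order up to its own scale. Chernozhukov, Fernández-Val and Newey (2019) allow unrestricted heterogeneity and identify weighted averages of marginal utilities.

A third line takes the menu to be variable. It establishes identification of finite mixtures (Chierichetti, Kumar and Tomkins 2018; Zhao, Villamil and Xia 2018) and bounds for general mixtures (Scheid et al. 2026). For general random utility models, even choices from all menus need not determine the distribution of rankings (Fishburn 1998).

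This paper asks whether the whole distribution of utility functions can be separated from unknown noise, with no special regressor and no restriction on the dimension of heterogeneity. The answer is yes, and the source of identification is menu size. To be chosen from $r+1$ alternatives, an alternative must win $r$ comparisons that share one utility function and one draw of its own error. A single choice therefore carries some of the information in a panel of length $r$. We obtain four results.

1. With menus of all sizes, the distribution of utility functions and attribute-dependent error distributions are identified up to scale if and only if tastes are heterogeneous (Theorem 1).
2. For generic smooth models with a finite-dimensional type, and a class of errors that includes logit and probit, menus of two to five alternatives suffice (Theorem 2).
3. For Lipschitz utilities of $K\ge2$ attributes and smooth i.i.d. errors, the worst-case identified set from menus of size at most $J$ has diameter of exact order $J^{-1/K}$ (Theorem 3).
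4. In that class, under a condition on the menu design, the analogue of the BCM estimator is minimax rate optimal. With menus of size about $\log N/\log\log N$, it attains the best rate available to a researcher who knows that the errors are logit and has special regressors and arbitrarily large menus (Theorem 4).

Our model does not nest that of BCM. They allow alternative-specific utility functions and correlated errors, with a fixed number of alternatives. We need each consumer to evaluate all alternatives with one function, errors that are independent across alternatives, and exogenous variation in menu size.

Several ingredients have precedents. Yellott (1977) used replicated alternatives to study the error distribution in a homogeneous population, and Falmagne (1978) recovered probabilities of contour sets from menu variation. Our quantile argument follows Matzkin (2003). The first step of Theorem 2 is the flat extension idea of Curto and Fialkow (1996). Polynomial approximation and moment matching give rates for binomial mixtures in Tian, Kong and Valiant (2017) and Vinayak et al. (2019). Chierichetti et al. (2024) determine the menu size needed to predict choices from larger menus, and Li, Zhang and Bing (2026) study likelihood estimation for mixtures of logistic regressions. Here the mixing distribution lives on a function space and the kernel is unknown. To our knowledge, Theorems 1–4 are new.

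Section 2 sets out the model. Sections 3, 4 and 5 treat identification, estimation and computation, and Section 6 concludes. Proofs are in the Appendix.

## 2. THE MODEL

An alternative is described by attributes $x\in X=[0,1]^K$. After rescaling, $X$ may stand for any box, however small. Observed consumer characteristics are held fixed. A consumer who faces the menu $\mathbf x=(x_1,\dots,x_n)$ chooses the alternative that maximizes

$$U_j=v(x_j)+\varepsilon_j .$$

The systematic subutility $v$ is a random element of $\mathcal V$, the space of continuous functions on $X$ with $v(0)=0$, under the supremum norm. The condition $v(0)=0$ is only a normalization, since adding a consumer-specific constant changes no choice. The distribution of $v$ is $G$. In the notation of BCM, $v=v(\cdot,\omega)$, where $\omega$ may now have any dimension.

The error of an alternative with attributes $x$ has distribution function $F_x$. We write $F=(F_x)_{x\in X}$ and call $F$ *homoskedastic* if $F_x$ does not depend on $x$.

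ASSUMPTION 1: *Given the menu, $v,\varepsilon_1,\dots,\varepsilon_n$ are independent, $v$ has distribution $G$, and $\varepsilon_j$ has distribution $F_{x_j}$.*

ASSUMPTION 2: *$F_x(u)$ is continuous in $(x,u)$ and strictly increasing in $u\in\mathbb R$, and $F_x(0)=1/2$.*

Let $p(\mathbf x)$ be the probability that the first alternative is chosen. Permuting the menu gives the probability $p_j(\mathbf x)$ of alternative $j$. For $a\in X$, let $\varepsilon\sim F_a$ be independent of $v$, and define the random function

$$Z_a(y)=F_y\big(\varepsilon+v(a)-v(y)\big),\qquad y\in X .$$

Given $(\varepsilon,v)$, this is the probability that $a$ beats an alternative with attributes $y$. Conditional independence of the comparisons gives

$$p(a,y_1,\dots,y_r)=E\big[Z_a(y_1)\cdots Z_a(y_r)\big]. \tag{1}$$

Choice probabilities are thus the moments of a bounded random function. Writing $\varepsilon$ as a quantile transform of a uniform variable shows, by dominated convergence, that $p$ is continuous. Menus with exact duplicates therefore need not be observed.

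## 3. NONPARAMETRIC IDENTIFICATION

Let $\mathcal J\subset\{2,3,\dots\}$ be the set of observed menu sizes.

ASSUMPTION 3: *For each $n\in\mathcal J$, menus of size $n$ occur with positive probability and have a positive density on $X^n$.*

DEFINITION: *Two models are observationally equivalent if their choice probabilities agree on $X^n$ for every $n\in\mathcal J$. A model $(F,G)$ is identified in a class if, for each observationally equivalent $(\tilde F,\tilde G)$ in the class, there is $c>0$ such that $\tilde F_x(cu)=F_x(u)$ for all $x,u$, and $\tilde G$ is the distribution of $cv$.*

Examples that satisfy Assumptions 1 and 2 include mixed logit and independent mixed probit models with any distribution of slope coefficients, ideal point models, and models in which $v$ is a continuous Gaussian process. The errors may change in scale and shape with the attributes.

THEOREM 1: *Let Assumptions 1–3 hold, and let $\sum_{n\in\mathcal J}1/n=\infty$.*

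*(i) $(F,G)$ is identified among all models satisfying Assumptions 1 and 2 if and only if $G$ is not a point mass.*

*(ii) A homoskedastic model is identified among homoskedastic models if and only if $G$ is not the point mass at the zero function.*

Part (i) shows that heterogeneity helps identification. In a homogeneous population, any increasing transformation of $U_j$ can be absorbed into heteroskedastic errors. Once two consumers differ, only linear transformations survive. Part (ii) implies that a mixed probit with nonconstant utilities is never exactly a mixed logit on menus of all sizes, although mixed logits can approximate very general choice models (McFadden and Train 2000).

The first step of the proof also covers errors that are i.i.d. given the consumer, with a consumer-specific, continuous, strictly increasing distribution. This allows a random error scale. Equation (1) continues to hold, and $Z_0(y)<Z_0(y')$ exactly when $v(y)>v(y')$. In that class, the distribution of systematic rankings of any finite set of alternatives is therefore identified from the same data.

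The next result gives exact identification from small menus. Let $\omega$ have a distribution $\mu$ on $\Omega=[0,1]^d$ that is not a point mass. Let $\mathcal U$ be the space of $C^\infty$ functions $v$ on $X\times\Omega$ with $v(0,\cdot)=0$, in its usual topology. Write $G_v$ for the distribution of $v(\cdot,\omega)$.

THEOREM 2: *Let Assumptions 1–3 hold with $\mathcal J=\{2,3,4,5\}$. Let $F$ be homoskedastic. Suppose that its density extends to a bounded holomorphic function on a strip around the real axis, and that its characteristic function has no zeros. For every $d$ and $\mu$, there is a dense $G_\delta$ set of $v\in\mathcal U$ for which $(F,G_v)$ is identified among all models satisfying Assumptions 1 and 2.*

The extreme value, normal and logistic distributions qualify. The competing models may have any error distributions allowed by Assumption 2, and heterogeneity of any dimension.

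No bounded menu size identifies every model. To measure what remains unknown, we restrict the parameter space. Fix $L,B>0$ and a positive nonincreasing function $b$ on $[0,\infty)$.

ASSUMPTION 4: *$K\ge2$, and $G$ is concentrated on $\mathcal V_L=\{v\in\mathcal V:|v(x)-v(y)|\le L|x-y|_\infty\text{ for all }x,y\}$.*

ASSUMPTION 5: *$F$ is homoskedastic, $F(0)=1/2$, $F(1)=3/4$ and $\int|u|\,dF\le B$. Its density $f$ is twice continuously differentiable, with $f(u)\ge b(|u|)$ and $f,|f'|,|f''|\le B$.*

The condition $F(1)=3/4$ fixes the scale. We take $B$ large enough and $b$ small enough that the normalized extreme value distribution is included. Let $\Theta$ be the set of models that satisfy Assumptions 1, 4 and 5. Taste distributions are compared in the Wasserstein distance

$$W(G,\tilde G)=\inf E\int_X|v(x)-\tilde v(x)|\,dx,$$

where the infimum is over couplings of $v\sim G$ and $\tilde v\sim\tilde G$. This distance controls the distribution of entire utility functions, not just their values at one point.

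THEOREM 3: *There are $c,C>0$, depending only on $(K,L,B,b)$, such that for every $J\ge2$,*

$$cJ^{-1/K}\le\sup W(G,\tilde G)\le CJ^{-1/K}.$$

*The supremum is over pairs of models in $\Theta$ that are observationally equivalent for $\mathcal J=\{2,\dots,J\}$. The lower bound is attained by a pair with $F=\tilde F$ in which $(v(x_1),\dots,v(x_J))$ has the same distribution under $G$ and $\tilde G$ for every menu.*

Thus, in order of magnitude, one noisy choice with an unknown error distribution leaves no more worst-case ambiguity than direct observation of all the systematic subutilities on the menu.

## 4. NONPARAMETRIC ESTIMATION

We observe $N$ independent consumers, each with a menu $\mathbf x^i$ and a choice $j_i$. Let $J\le\infty$ be the largest menu size, and fix $\gamma\in(0,1)$.

ASSUMPTION 6: *Menus are i.i.d. Their size $n$ lies between $2$ and $J$ and satisfies $En^2\le1/\gamma$. Each such size has probability at least $\gamma^n$, and given $n$ the menu has density at least $\gamma^n$ on $X^n$.*

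Large menus may therefore be exponentially rare. Let $(\hat F,\hat G)\in\Theta$ be any measurable choice whose log-likelihood

$$\sum_{i=1}^N\log p_{j_i}(\mathbf x^i;F,G)$$

is within $1$ of the supremum over $\Theta$. This is the estimator of BCM for the present model, with no restriction on the dimension of heterogeneity. Put

$$R_{N,J}=\min\Big\{J,\ \frac{\log N}{\log\log N}\Big\}^{-1/K}.$$

THEOREM 4: *Let Assumption 6 hold. There are $c,C,N_0$, depending only on $(K,L,B,b,\gamma)$, such that for all $N\ge N_0$ and $2\le J\le\infty$,*

$$cR_{N,J}\le\inf_{\check G}\sup_{(F,G)\in\Theta}E\,W(\check G,G)\le\sup_{(F,G)\in\Theta}E\,W(\hat G,G)\le CR_{N,J},$$

*where the infimum is over all estimators. The lower bound still holds if $F$ is known to be extreme value, utilities are $v(x_j)-r_j+\varepsilon_j$, and the researcher chooses all menus of size at most $J$ and all observed $r_j\in\mathbb R$ in advance.*

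The rate is slow, but the theorem shows why. The cause is the richness of the heterogeneity. Neither the unknown error distribution nor the absence of a special regressor affects the rate, and menus larger than order $\log N/\log\log N$ do not improve it.

## 5. COMPUTATION

For fixed $F$, the vector of $N$ likelihood contributions lies in the convex hull of a compact subset of $\mathbb R^N$. By Carathéodory's theorem, $G$ may be taken to have at most $N+1$ support points. Each of these enters the likelihood only through its values at the observed attributes.

Conversely, take any values $v_l$ at those points $x_l$ and at the origin, with value zero at the origin, that satisfy $|v_l-v_m|\le L|x_l-x_m|_\infty$. They extend to the function $\min_l\{v_l+L|x-x_l|_\infty\}$ in $\mathcal V_L$. As in BCM, the search over $G$ is thus a finite-dimensional constrained problem. We make no claim about its running time.

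## 6. CONCLUSIONS

When consumers evaluate all alternatives with one function and errors are independent, exogenous variation in menu size can do the work usually assigned to a special regressor. It separates unrestricted heterogeneity from unknown, heteroskedastic noise with one choice per consumer. For Lipschitz utilities of at least two attributes and smooth i.i.d. errors, we have found the exact order of what bounded menus and finite samples reveal, and shown that maximum likelihood attains it.

We have not treated menus that depend on tastes, or general correlation among errors. We also do not know whether five is the smallest menu size for which Theorem 2 holds.

## APPENDIX A: Theorem Proofs

A tilde marks objects that belong to a second model $(\tilde F,\tilde G)$.

### PROOF OF THEOREM 1

Let the two models be observationally equivalent, and write $Z=Z_0$.

*Step 1: $Z$ and $\tilde Z$ have the same finite-dimensional distributions.* Fix $y_1,\dots,y_m$ and nonnegative weights $\alpha_i$ that sum to one. Put $S=\sum_i\alpha_iZ(y_i)\in[0,1]$. By (1), $ES^{n-1}=E\tilde S^{n-1}$ for $n\in\mathcal J$.

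By the Müntz theorem, the constants and the powers $s^{n-1}$, $n\in\mathcal J$, span a dense subspace of $C[0,1]$, because $\sum_{n\in\mathcal J}1/n=\infty$. So $ES^r=E\tilde S^r$ for every $r$. Both sides are homogeneous polynomials in $\alpha$ that agree on the simplex, so their coefficients agree. All mixed moments of $(Z(y_i))_i$ and $(\tilde Z(y_i))_i$ therefore coincide, and moments determine a distribution on $[0,1]^m$.

*Step 2: the two models differ only by scale.* Let $T_y=\tilde F_y^{-1}\circ F_y$. This is an increasing homeomorphism of $\mathbb R$ with $T_y(0)=0$. Applying $\tilde F_y^{-1}$ coordinate by coordinate, Step 1 gives

$$\big(T_y(\varepsilon-v(y))\big)_{y\in X}\overset d=\big(\tilde\varepsilon-\tilde v(y)\big)_{y\in X}. \tag{2}$$

Fix $y$, and put $h_u(q)=T_0(u)-T_y(u-q)$. The coordinates $0$ and $y$ of (2) give

$$\big(T_0(\varepsilon),\,h_\varepsilon(v(y))\big)\overset d=\big(\tilde\varepsilon,\,\tilde v(y)\big).$$

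The components on the right are independent, and $\varepsilon$ is independent of $v$. Hence $h_u(v(y))$ has the distribution of $\tilde v(y)$ for $F_0$-almost every $u$. By continuity and full support, this holds for every $u$.

Each $h_u$ is continuous and strictly increasing. It therefore maps each quantile of $v(y)$ to the corresponding quantile of $\tilde v(y)$. The quantiles are dense in the support of $v(y)$, so

$$T_0(u)-T_y(u-q)\ \text{ does not depend on }u,\quad\text{for each }q\in\operatorname{supp}v(y). \tag{3}$$

Let $\mathcal H$ be the set of $h$ for which $T_0(\cdot+h)-T_0(\cdot)$ is constant. It is an additive group. If $w,w'\in\operatorname{supp}G$, then (3) applied to $q=w(y)$ and $q=w'(y)$ gives $w(y)-w'(y)\in\mathcal H$.

In case (i), choose $w\ne w'$. The continuous function $w-w'$ vanishes at $0$ but not everywhere, so its range is a nondegenerate interval. Hence $\mathcal H=\mathbb R$. In case (ii), $T_y=T_0$, so (3) gives $w(y)\in\mathcal H$ directly. Choosing $w\neq0$, we again get $\mathcal H=\mathbb R$.

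Thus $T_0$ is additive and increasing, so $T_0(u)=cu$ with $c>0$. By (3) and $T_y(0)=0$, also $T_y(u)=cu$. This says that $\tilde F_y(cu)=F_y(u)$. Subtracting each coordinate of (2) from coordinate $0$ gives $cv\overset d=\tilde v$.

*Step 3: necessity.* Suppose $G$ is the point mass at $v$. Let $T$ be a nonlinear increasing homeomorphism of $\mathbb R$ with $T(0)=0$. Set

$$\tilde v=T\circ v,\qquad\tilde\varepsilon_j=T(v(x_j)+\varepsilon_j)-T(v(x_j)).$$

Assumptions 1 and 2 hold, and $\tilde U_j=T(U_j)$, so choices are unchanged. But $\tilde F_0=F_0\circ T^{-1}$ is not a rescaling of $F_0$. In case (ii), if $v=0$ almost surely, then $p=1/n$ for every $F$. ∎

### PROOF OF THEOREM 2

Here $Z(y)=F(\varepsilon-v(y,\omega))$. Let $\mathcal C$ be the set of $v\in\mathcal U$ for which the $Z(y)$, $y\in X$, span a dense subspace of $L^2=L^2(F\otimes\mu)$.

*Step 1: every $v\in\mathcal C$ is identified.* Take an observationally equivalent model. By (1), $Z$ and $\tilde Z$ have the same moments up to order four. Let $\mathcal S$ be the span of $1$ and the $Z(y)$. Equality of moments up to order two shows that $1\mapsto1$, $Z(y)\mapsto\tilde Z(y)$ extends to a linear isometry $\iota$ from $L^2$ into the square-integrable variables of the second model.

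For $s\in\mathcal S$ and $y\in X$, choose $s_i\in\mathcal S$ with $s_i\to Z(y)s$. Equality of moments up to order four gives

$$E\big(\tilde Z(y)\,\iota s-\iota s_i\big)^2=E\big(Z(y)s-s_i\big)^2\to0 .$$

So $\iota(Z(y)s)=\tilde Z(y)\,\iota s$. Since $Z(y)$ and $\tilde Z(y)$ are bounded, this identity extends to all $s\in L^2$. By induction, $\iota\prod_iZ(y_i)=\prod_i\tilde Z(y_i)$. Taking inner products with $1$ shows that all moments agree.

Moreover, $G_v$ is not a point mass. Otherwise every $Z(y)$ would be a function of $\varepsilon$ alone, and such functions are not dense in $L^2$. Step 2 of the preceding proof now applies.

*Step 2: $\mathcal C$ is a $G_\delta$.* Fix $\xi\in L^2$ and $m\ge1$. The set of $v$ for which some finite combination of the $Z(y)$ lies at distance less than $1/m$ from $\xi$ is open. Intersect these sets over $m$ and over a countable dense set of $\xi$.

*Step 3: $\mathcal C$ is dense.* Polynomials are dense in $\mathcal U$, so let $v\in\mathcal U$ be a polynomial. Write $x^1$ for the first attribute. The sets $\{\omega:v(x,\omega)+tx^1\equiv0\}$ are disjoint for different $t$, so all but countably many are $\mu$-null. After adding $tx^1$ with $t$ arbitrarily small, we may assume that $v(\cdot,\omega)$ is nonconstant for almost every $\omega$.

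For $i\ge2$, let $t_i=1/2+2^{-i}$. Let $\beta_i$ be smooth, positive on $(t_{i+1},t_i)$ and zero elsewhere. Let $g_i(\omega)$ run through the monomials, each infinitely often. For $\delta_i>0$ decreasing fast enough,

$$w(x,\omega)=v(x,\omega)+\sum_i\delta_i\beta_i(x^1)g_i(\omega)$$

belongs to $\mathcal U$ and is as close to $v$ as desired. We show that $w\in\mathcal C$.

Suppose $\xi\in L^2$ satisfies $E[F(\varepsilon-w(x,\omega))\xi]=0$ for all $x$. Both $f$ and $F$ are bounded and holomorphic on a strip. Hence $E[F(\varepsilon-v(x,\omega))\xi]$ is real analytic in $x$. It vanishes for $x^1<1/2$, where $w=v$, and so it vanishes everywhere.

For $x^1\in(t_{i+1},t_i)$, subtract these two identities, divide by $\delta_i\beta_i(x^1)$, and let $x^1\uparrow t_i$. Dominated convergence gives

$$E\big[f(\varepsilon-v(x,\omega))\,g_i(\omega)\,\xi\big]=0\qquad\text{when }x^1=t_i .$$

For a fixed monomial, the left side is analytic in $x$ and vanishes on hyperplanes that accumulate at $x^1=1/2$. It therefore vanishes for all $x$.

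Define $m_\omega(t)=\int f(u-t)\xi(u,\omega)f(u)\,du$. Monomials determine finite signed measures on $\Omega$. So, for almost every $\omega$, we have $m_\omega(v(x,\omega))=0$ at all rational $x$, and by continuity at all $x$. The analytic function $m_\omega$ then vanishes on an interval, hence everywhere. Since the characteristic function of $F$ has no zeros, taking Fourier transforms gives $\xi(\cdot,\omega)f=0$ almost everywhere. Thus $\xi=0$ in $L^2$. ∎

### PRELIMINARIES FOR THEOREMS 3 AND 4

From now on, $c$ and $C$ denote positive constants that depend only on $(K,L,B,b)$, and also on $\gamma$ in the proof of Theorem 4. For two models in $\Theta$, let

$$D_k=\max_{2\le n\le k}\int_{X^n}|p-\tilde p|\,d\mathbf x .$$

LEMMA 1: *Let $d_1,\dots,d_m$ be positive integers with sum at most $k-1$. Let $\Gamma$ be continuous on $[-1,1]^m$ with $|\Gamma|\le1$. There is a polynomial $P$ of total degree at most $k-1$, whose coefficients have absolute values summing to at most $24^k$, with the following properties.*

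*(a) If $|\Gamma(t)-\Gamma(t')|\le\sum_iw_i|t_i-t'_i|$, then $\|P-\Gamma\|_\infty\le C\sum_iw_i/d_i$.*

*(b) If $m=2$ and the first and second derivatives of $\Gamma$ are bounded by $1$, then $\|P-\Gamma\|_\infty\le C(d_1^{-2}+d_2^{-2})$.*

*Proof.* For each $d\ge1$, the Jackson kernel provides an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $d$ and has second moment at most $C/d^2$ (DeVore and Lorentz 1993, Chapter 7). Let the $\eta_i$ be independent with these densities, for $d=d_i$. Define

$$P(\cos\theta_1,\dots,\cos\theta_m)=E\,\Gamma\big(\cos(\theta_1+\eta_1),\dots,\cos(\theta_m+\eta_m)\big).$$

The right side is an even trigonometric polynomial of degree at most $d_i$ in each $\theta_i$. So $P$ is a polynomial of total degree at most $k-1$, and $|P|\le1$ on the cube. Part (a) follows from $E|\eta_i|\le C/d_i$. Part (b) follows from Taylor's formula in $\theta$ and $E\eta_i=0$.

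Expand $P$ in products of Chebyshev polynomials. There are at most $\binom{m+k}{k}\le4^k$ terms, each with coefficient at most $2^k$ in absolute value. The monomial coefficients of each product have absolute values summing to at most $3^k$. ∎

LEMMA 2: *There is a constant $C_0$ such that the following holds for any two models in $\Theta$, whenever $k\ge C_0$ and $D_k\le e^{-C_0k\log k}$.*

*(a) If $\psi\in C^2(\mathbb R^2)$ and its derivatives up to order two are bounded by $1$, then for all $a,x,y\in X$,*

$$\big|E\psi(Z_a(x),Z_a(y))-E\psi(\tilde Z_a(x),\tilde Z_a(y))\big|\le Ck^{-2}.$$

*(b) If $\Psi:\mathbb R\times L^1(X)\to[-1,1]$ is $1$-Lipschitz for the norm $|s|+\|z\|_1$, then*

$$\big|E\Psi(Z_0(0),Z_0)-E\Psi(\tilde Z_0(0),\tilde Z_0)\big|\le Ck^{-1/K}.$$

*Proof.* For every realization of $(\varepsilon,v)$, the function $Z_a(y)$ is $\Lambda$-Lipschitz in each of $a$ and $y$, where $\Lambda=\max\{1,BL\}$. For $x\in X$, let $Q_x\subset X$ be a cube of side $k^{-2}$ that contains $x$.

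Let $a'$ be uniform on $Q_a$, independently of $(\varepsilon,v)$. Consider variables $t_i=\int_XZ_{a'}g_i$, where $|g_i|\le k^{2K}$. By (1), the mean of a product of $r$ of them, $1\le r\le k-1$, is the integral of $p$ over $X^{r+1}$ against a function bounded by $k^{2Kk}$. So for any polynomial $P$ from Lemma 1,

$$|EP(t)-EP(\tilde t)|\le24^kk^{2Kk}D_k\le k^{-2}, \tag{4}$$

provided $C_0$ is large.

For (a), replace $a$ by $a'$, and replace the values at $x$ and $y$ by averages over $Q_x$ and $Q_y$. This changes each expectation by at most $Ck^{-2}$. Apply Lemma 1(b) with $d_1=d_2=\lfloor(k-1)/2\rfloor$, and then (4).

For (b), take $a=0$ and put $z=Z_{a'}$. For a dyadic cube $Q$ of side $2^{-\ell}$, $\ell\ge1$, let $t_Q$ be the average of $z$ on $Q$ minus its average on the parent of $Q$, divided by $\Lambda2^{1-\ell}$. Then $|t_Q|\le1$. Let $t_X$ and $t_*$ be the averages of $z$ on $X$ and on $Q_0$. For an integer $S\ge1$, the function

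$$z_S=t_X+\sum_{\ell=1}^S\ \sum_{Q\text{ of side }2^{-\ell}}\Lambda2^{1-\ell}\,t_Q\mathbf 1_Q$$

is the average of $z$ on the dyadic cubes of side $2^{-S}$. Hence $\Gamma(t)=\Psi(t_*,z_S)$ differs from $\Psi(Z_0(0),Z_0)$ by at most $C(2^{-S}+k^{-2})$.

Give each variable at level $\ell$ the degree $d_\ell=\lceil2^{3(S-\ell)/2}\rceil$, counting $t_X$ and $t_*$ as level $0$. Since $K>3/2$, the total degree is at most

$$2\sum_{\ell=0}^S2^{K\ell}d_\ell\le C_12^{KS},$$

with $C_1$ depending only on $K$. Choose $S$ maximal with $C_12^{KS}\le k-1$. The weight functions $g_i$ of all the variables are then bounded by $k^{2K}$.

The Lipschitz constants of $\Gamma$ in the variables at level $\ell$ sum to at most $C2^{-\ell}$. Lemma 1(a) therefore approximates $\Gamma$ within

$$C\sum_{\ell=0}^S2^{-\ell}\,2^{-3(S-\ell)/2}\le C2^{-S}\le Ck^{-1/K}.$$

Apply (4). ∎

The next proposition removes the unknown error distribution from these comparisons. It needs no lower bound on the amount of variation in $v$.

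PROPOSITION 1: *If two models in $\Theta$ satisfy $D_k\le e^{-C_0k\log k}$ for some $k\ge2$, then $W(G,\tilde G)\le Ck^{-1/K}$.*

*Proof.* Since $W\le2L$, we may assume $k\ge C_0$. Put

$$\rho=1+L,\qquad T=\tilde F^{-1}\circ F,\qquad\lambda=\tilde f\circ\tilde F^{-1},\qquad\kappa=\int_{5\rho}^\infty b(u)\,du>0 .$$

Both $F$ and $\tilde F$ map $[-5\rho,5\rho]$ into $[\kappa,1-\kappa]$. By Markov's inequality, both quantile functions map $[\kappa,1-\kappa]$ into $[-B/\kappa,B/\kappa]$, where the densities are at least $b(B/\kappa)$. Consequently, on $[\kappa,1-\kappa]$, the quantile functions have three derivatives bounded by $C$, and $1/\lambda$ is bounded by $C$ together with two derivatives. On $[-5\rho,5\rho]$, $T$ has three derivatives bounded by $C$. Also $T(0)=0$, $T(1)=1$ and $T'=f/(\lambda\circ F)$.

*Step 1: an identity that separates $F$ from $G$.* Fix $x\in X$ and a continuous $\psi$ with compact support in $(0,1)^2$. Define

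$$I=E\,\frac{\psi(Z_0(0),Z_0(x))}{\lambda(Z_0(0))}-E\,\frac{\psi(Z_x(0),Z_x(x))}{\lambda(Z_x(x))}.$$

Substitute $u=\varepsilon$ in the first term and $u=\varepsilon+v(x)$ in the second. This gives

$$I=\iint\psi\big(F(u),F(u-v(x))\big)\,\big[T'(u)-T'(u-v(x))\big]\,du\,dG(v).$$

Let $\tilde I$ be the same expression in $\tilde Z$, with the same $\psi$ and $\lambda$. The same substitutions give $\tilde I=0$, because $\tilde f/(\lambda\circ\tilde F)=1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-4\rho,4\rho]$ and has support in $(-5\rho,5\rho)$. Choose $\psi$ by

$$\psi(F(s),F(t))=\chi(s)\chi(t)\,[T'(s)-T'(t)].$$

The two test functions in $I$, extended by zero, have $C^2$ norm at most $C$. Lemma 2(a) gives $|I|\le Ck^{-2}$. The integrand of $I$ is now nonnegative, and $|v(x)|\le L$. Therefore

$$E\,q(v(x))\le Ck^{-2}\ \text{ for all }x,\qquad\text{where }\ q(h)=\int_{-3\rho}^{3\rho}[T'(u)-T'(u-h)]^2\,du. \tag{5}$$

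*Step 2: $T$ is nearly linear unless utilities are nearly constant.* Let $\Delta^2=\int_{-\rho}^\rho(T'-1)^2$, so that $\Delta\le C$. Since $\int_0^1T'=1$, we have $\Delta^2\le C\int_{-\rho}^\rho(T'-\bar T')^2$, where $\bar T'$ is the mean of $T'$ on $[-\rho,\rho]$. Writing this variance as a double integral gives

$$\Delta^2\le C\int_0^{2\rho}\int_{-\rho}^\rho[T'(u)-T'(u-s)]^2\,du\,ds .$$

For $0<\delta\le L$, let $m=\lceil2\rho/\delta\rceil$. Split the shift $s$ into $m$ equal steps. By the triangle inequality in $L^2$, the inner integral is at most $m^2q(s/m)$. Hence $\Delta^2\le Cm^3\int_0^\delta q$. The same argument applies to negative shifts, so

$$|\delta|^3\Delta^2\le C\Big|\int_0^\delta q(h)\,dh\Big|\qquad\text{for }|\delta|\le L .$$

The path $t\mapsto v(tx)$, $0\le t\le1$, is $L$-Lipschitz and runs from $0$ to $v(x)$. A change of variables gives

$$\Big|\int_0^{v(x)}q(h)\,dh\Big|\le L\int_0^1q(v(tx))\,dt .$$

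Take $\delta=v(x)$, take expectations, and use (5). We obtain $\Delta^2E|v(x)|^3\le Ck^{-2}$. Jensen's inequality and $\Delta\le C$ then give

$$\Delta\,E|v(x)|\le Ck^{-2/3}\qquad\text{for all }x. \tag{6}$$

*Step 3: comparison of $G$ and $\tilde G$.* Let $\Phi$ be $1$-Lipschitz on $L^1(X)$, with $\Phi(0)=0$. Fix a Lipschitz probability density $\zeta$ on $\mathbb R$ supported in $[1/2,3/4]$. Let $\varphi$ equal $\tilde F^{-1}$ on $[\kappa,1-\kappa]$, and extend it continuously by constants. The functional

$$\Psi(s,z)=\zeta(s)\,\Phi\big(\varphi(s)-\varphi(z(\cdot))\big)$$

is bounded by $C$ and is $C$-Lipschitz.

In each model, $Z_0(0)$ is uniform on $[0,1]$ and independent of the utility function, and $\zeta(Z_0(0))$ vanishes unless the error lies in $[0,1]$. Hence

$$E\Psi(\tilde Z_0(0),\tilde Z_0)=\int\Phi\,d\tilde G,\qquad E\Psi(Z_0(0),Z_0)=E\big[\zeta(F(\varepsilon))\,\Phi\big(T(\varepsilon)-T(\varepsilon-v(\cdot))\big)\big].$$

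For $|h|\le L$,

$$\int_0^1|T(u)-T(u-h)-h|\,du\le|h|\int_{-\rho}^\rho|T'-1|\le C|h|\Delta .$$

Since $f\le B$, (6) shows that $E\Psi(Z_0(0),Z_0)$ is within $Ck^{-2/3}$ of $\int\Phi\,dG$. Lemma 2(b) and $K\ge2$ now give

$$\Big|\int\Phi\,dG-\int\Phi\,d\tilde G\Big|\le Ck^{-1/K}.$$

By Kantorovich–Rubinstein duality, the supremum of the left side over $\Phi$ is $W(G,\tilde G)$. ∎

LEMMA 3: *For each $k\ge1$, there are distributions $G,\tilde G$ on $\mathcal V_L$ with $W(G,\tilde G)\ge ck^{-1/K}$ such that:*

*(a) $\|v\|_\infty\le Lk^{-1/K}$ on both supports;*

*(b) $(v(x_1),\dots,v(x_k))$ has the same distribution under both, for all $x_1,\dots,x_k$.*

*Proof.* Partition $X$ into $M=m^K$ equal cubes, where $m$ is the least integer with $M\ge\max\{10k,100\}$. Then $k^{1/K}\le m\le Ck^{1/K}$. Let $\beta_i$ equal $L$ times the $|\cdot|_\infty$-distance to the boundary on cube $i$, and zero elsewhere. For $\tau\in\{0,1\}^M$, put $v_\tau=\sum_i(-1)^{\tau_i}\beta_i$.

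Each $v_\tau$ belongs to $\mathcal V_L$ and satisfies (a). Moreover, $\|v_\tau-v_{\tau'}\|_1$ equals a positive constant times $d_H(\tau,\tau')/(mM)$, where $d_H$ is Hamming distance.

We use the Gilbert–Varshamov argument. Put $r=\lfloor M/10\rfloor\ge k$ and $d=\lfloor M/2\rfloor$. The standard entropy bound gives $V=\sum_{i\le r}\binom Mi\le2^{0.47M}<2^d$. A uniformly random binary $d\times M$ matrix annihilates a given nonzero vector, modulo $2$, with probability $2^{-d}$. By a union bound, some such matrix has every $r$ columns linearly independent.

Let $\tau$ be uniform on the row space of this matrix. Any $r$ coordinates of $\tau$ are independent and uniform. Since $2^dV<2^M$, some vector $\tau^*$ is at distance more than $r$ from the row space. Let $G$ and $\tilde G$ be the distributions of $v_\tau$ and $v_{\tau+\tau^*}$, with addition modulo $2$.

Any $k$ evaluations involve at most $k$ coordinates of $\tau$, which gives (b). The two supports are at $L^1$ distance at least $cr/(mM)\ge ck^{-1/K}$. ∎

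### PROOF OF THEOREM 3

Observational equivalence gives $D_J=0$, so Proposition 1 gives the upper bound. For the lower bound, use Lemma 3 with $k=J$ and a common $F$. ∎

### PROOF OF THEOREM 4

*Upper bound.* We first show that the estimated choice probabilities converge at a polynomial rate, by a likelihood ratio argument of the kind in Wong and Shen (1995). Let $\nu$ be the product of the menu distribution and counting measure on the alternatives. Regard the choice probabilities of a model as a density $p$ with respect to $\nu$.

Fix a small $\delta>0$, and let $n_0=\lceil1/\delta\rceil$. Consider the choice probabilities of one consumer with a given $v$, on a menu of size $n$. They change by at most $2nB\eta$ if each $v(x_j)$ changes by at most $\eta$. They change by at most $n\eta$ if $F$ changes by at most $\eta$ in supremum norm. To see the latter, replace one error at a time: given the other errors, each choice event is a half-line.

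We approximate any model in three steps, each with error at most $C\delta$, uniformly over menus of size at most $n_0$.

1. Replace $G$ by an equally weighted mixture of $\lceil C\delta^{-4}\rceil$ functions drawn from $G$. The menus on a grid of spacing $\delta^2$ number at most $\exp(C\delta^{-2})$. Hoeffding's inequality and a union bound give a draw with error at most $\delta$ on the grid. The Lipschitz bound extends this to all menus.
2. Replace each of these functions by an element of a $\delta^2$-net of $\mathcal V_L$ in supremum norm. Such a net exists with log-cardinality at most $C\delta^{-2K}$ (Kolmogorov and Tikhomirov 1961).
3. Replace $F$ by an element of a $\delta^2$-net of the distributions in Assumption 5. These are $B$-Lipschitz, and lie within $\delta^2$ of $0$ or $1$ outside $[-B\delta^{-2},B\delta^{-2}]$. So a net of log-cardinality $C\delta^{-4}$ suffices.

Add $C\delta$ to each resulting function on menus of size at most $n_0$, and set it equal to $1$ on larger menus. We obtain at most $\exp(C\delta^{-2K-4})$ functions $\bar p$. Every model $p$ has one with $p\le\bar p$ and

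$$\int(\bar p-p)\,d\nu\le C\delta\,En+E[n\mathbf 1\{n>n_0\}]\le C_2\delta .$$

Let $p_0$ be the true density, let $H^2(p)=\int(\sqrt p-\sqrt{p_0})^2d\nu$, and put $t=4\sqrt{C_2\delta}$. If $H^2(p)\ge t$, then $\sqrt{\bar p}\le\sqrt p+\sqrt{\bar p-p}$ and the Cauchy–Schwarz inequality give

$$E\sqrt{\bar p/p_0}\le1-t/2+\sqrt{C_2\delta}=1-t/4 .$$

The sample likelihood ratio of $\hat p$ to $p_0$ is at least $e^{-1}$, and so is that of its upper function. Markov's inequality and a union bound give

$$\Pr\{H^2(\hat p)\ge t\}\le\exp\big(C\delta^{-2K-4}+1/2-Nt/4\big).$$

With $\delta=N^{-1/(2K+5)}$, this is at most $e^{-\sqrt N}$ for large $N$. Outside that event, $\int|\hat p-p_0|\,d\nu\le2H(\hat p)\le CN^{-\alpha}$, where $\alpha=1/(8K+20)$.

By Assumption 6, the estimated and true models then satisfy $D_k\le C\gamma^{-2k}N^{-\alpha}$ for every $k\le J$. Take $k=\min\{J,\lfloor c\log N/\log\log N\rfloor\}$. For small $c$ and large $N$, we have $D_k\le e^{-C_0k\log k}$, so Proposition 1 gives $W(\hat G,G)\le CR_{N,J}$. The exceptional event contributes at most $2Le^{-\sqrt N}$ to the risk.

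*Lower bound.* Let $F$ be the normalized extreme value distribution, with scale $s_0$. Allow arbitrary $r_j$; the original model has $r_j=0$. Put $k=\lceil8K\log N/\log\log N\rceil$.

If $J\le k$, Lemma 3 with $J$ in place of $k$ gives two models with identical distributions of the data, at distance at least $cJ^{-1/K}\ge cR_{N,J}$.

If $J>k$, take the pair in Lemma 3 for $k$, and let $\eta=Lk^{-1/K}/s_0$. Fix a menu of any size and a subset $A$ of its alternatives. For complex $t$, define

$$\sigma(t,v)=\frac{\sum_{j\in A}\exp\{(tv(x_j)-r_j)/s_0\}}{\sum_j\exp\{(tv(x_j)-r_j)/s_0\}} .$$

For $|t|\le1/\eta$, each exponent has imaginary part at most $1$ in absolute value. The real part of each exponential is then at least $\cos1>1/2$ times its modulus. So $\sigma(\cdot,v)$ is holomorphic on this disk and bounded by $2$. By Cauchy's estimate, its Taylor coefficient of order $s$ is at most $2\eta^s$ in absolute value.

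This coefficient is a polynomial of degree at most $s$ in the values $v(x_j)$. By Lemma 3(b), its mean is the same under $G$ and $\tilde G$ when $s\le k$. Setting $t=1$, the two probabilities of choosing from $A$ differ by at most

$$4\sum_{s>k}\eta^s\le8\eta^k\le8N^{-2}$$

for large $N$. The last step uses $\eta\le k^{-1/(2K)}$ and $\log k\ge\frac12\log\log N$. The two distributions of the sample are therefore within $8/N$ in total variation, while $W(G,\tilde G)\ge cR_{N,J}$.

In both cases the total variation distance is at most $1/2$. By Le Cam's two-point bound, every estimator has risk at least $W(G,\tilde G)/4$ under one of the two models. ∎
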